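# How much can scaling factors speed up the compact neural network for training support vector machines?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compact analog network of Yang, He and Hu for support vector machine (SVM) learning is the Gao–Liao network with additional scaling factors, which were observed to speed up convergence. This letter determines how much such factors can change the settling time, taken in the worst case over initial states within distance $R$ of the KKT set. Consider any convex SVM and any two choices of factors, all at least 1. If one network reaches accuracy $\varepsilon$ in $T$ time constants, then the other reaches accuracy $\varepsilon+\delta$ in time $T+O(1+R^2/\delta^2)$. It reaches accuracy $2\varepsilon$ in time $O((T+L)L/\ln L)$, where $L=\ln(R/\varepsilon)\ge3$. The constants are absolute. The factor $L/\ln L$ is optimal in both directions. For large $L$, we construct strictly convex SVMs on which the compact network is faster than its predecessor by this order, and others on which it is slower by this order.

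*Keywords:* Neural network; Support vector machine; Settling time; Lower bound; Windup

## 1. Introduction

Analog neural networks for SVM learning are intended for real-time use, so their speed matters as much as their stability. Early models were given in [2,3]. Yang, He and Hu [1] inserted scaling factors $d_i$ into a network of Gao and Liao [4] and obtained a simple circuit that converges for every positive semidefinite Hessian.

The factors were also credited with faster convergence, on two grounds:

- at any common state, the Lyapunov function decreases at least as fast with the factors as without them;
- the scaled network stopped earlier in simulations with up to 20 samples.

As noted in [1], the first fact does not compare whole trajectories. How much time can these factors, or any better choice of them, actually save? Can they also cost time?

In this letter we answer both questions for the worst-case settling time and factors $d_i\ge1$. At fixed relative accuracy, up to a fixed slack in the tolerance, the saving is at most an additive constant independent of the data. For $L$ digits of accuracy, it is at most a factor of order $L/\ln L$, in the sense of Theorem 1. This order is attained by the factors of [1], both as a gain and as a loss (Theorem 2).

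## 2. The models and their settling times

### 2.1. Preliminaries

The dual SVM problem is
$$\min\ \tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\quad\text{s.t.}\quad y^T\alpha=0,\quad \alpha\in[0,h]^N,\tag{1}$$
where $y\in\{\pm1\}^N$, $h>0$, and $Q=(q_{ij})$ is positive semidefinite. Let $\mathcal K$ be its nonempty set of Karush–Kuhn–Tucker (KKT) points $(\alpha,\mu)$, where $\mu$ is the multiplier of the equality constraint.

We write $|\cdot|$ for the Euclidean norm, $P$ for the projection onto $[0,h]^N$, and $X^\pm=\max(\pm X,0)$. Differential relations are understood almost everywhere.

### 2.2. Existing models and results

With the time constant as the unit of time, the networks are
$$\dot x=D(\alpha-x)-Q\alpha+\mathbf 1-y(\mu+y^T\alpha),\qquad \dot\mu=y^T\alpha,\qquad \alpha=P(x),\tag{2}$$
where $D=\operatorname{diag}(d_i)$. We assume $d_i\ge1$ throughout. The choice $D=I$ gives the model of [4]. The compact network of [1] has $D=D_c$, defined by
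$$d_i=2+\sum_j|q_{ij}+y_iy_j|.$$
We call $\gamma=(x,\mu)$ the state and $\beta=(\alpha,\mu)$ the output. By [1, Theorem 1], every output converges to a point of $\mathcal K$.

The closest other work is that of Hauswirth, Dörfler and Teel [5], in whose language $D(\alpha-x)$ is an anti-windup term. For much more general sets and vector fields, they prove convergence to a projected flow on bounded time intervals as the gain tends to infinity. They also give stability results for large gains. Contraction rates for Hopfield networks with symmetric weights are given in [6]. We are not aware of an earlier comparison of settling times at two finite gains that is uniform in the data.

### 2.3. A measure of speed

For a given SVM, the *settling time* $T_D(R,\varepsilon)$ is the least $T\in[0,\infty]$ such that every solution of (2) with $\operatorname{dist}(\gamma(0),\mathcal K)\le R$ satisfies
$$\operatorname{dist}(\beta(t),\mathcal K)\le\varepsilon\quad\text{for all }t\ge T.$$

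**Remark 1.** At fixed $R>\varepsilon$ this time is unbounded over data sets. Take $y=(1,-1)^T$, $Q=\lambda I$ and $h=2/\lambda$, with $\lambda<1/R$. An equal displacement of both neurons decays as $e^{-\lambda t}$, so $T_D\ge\lambda^{-1}\ln(R/\varepsilon)$.

## 3. Settling time analysis

Put $\Omega=[0,h]^N\times\mathbb R$ and
$$F(\beta)=\big(Q\alpha-\mathbf 1+y(\mu+y^T\alpha),\ -y^T\alpha\big),\qquad \mathcal A=F+N_\Omega,$$
where $N_\Omega$ is the normal cone. Then $F$ is monotone, $\mathcal A$ is maximal monotone, and $\mathcal K=\mathcal A^{-1}(0)$. We use two classical facts [7, Proposition 2.2 and Theorem 3.1].

- The map $(I+\mathcal A)^{-1}$ is defined everywhere and is nonexpansive. It fixes every point of $\mathcal K$.
- If $a\in\mathcal A(b)$, then the *projected flow* $-\dot\psi\in\mathcal A(\psi)$ has a solution starting from $b$, defined for all later times, with $|\dot\psi|\le|a|$.

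We compare each network with this flow. As in the method of Crandall and Liggett [8], we compare points at different times. Here the weights are chosen to match the decay of the saturated states.

Fix a solution of (2) with initial state $\gamma_0$, and define
$$A(t;b)=e^{-t}|\gamma_0-b|^2+\int_0^te^{t'-t}|\beta(t')-b|^2dt',\qquad \bar\beta(t)=e^{-t}\gamma_0+\int_0^te^{t'-t}\beta(t')\,dt'.$$
These are averages with respect to a probability measure. Let $\sigma(t)^2=A(t;\bar\beta(t))$ be its variance. Then
$$A(t;b)=|\bar\beta(t)-b|^2+\sigma(t)^2,\qquad \partial_tA=|\beta-b|^2-A,\tag{3}$$
and $\sqrt{A(t;b)}$ is 1-Lipschitz in $b$.

For $b\in\Omega$ let
$$V(\gamma;b)=\tfrac12|\beta-b|^2+(\gamma-\beta)^T(\beta-b)=\tfrac12|\gamma-b|^2-\tfrac12|\gamma-\beta|^2.$$
This is the Lyapunov function of [1,4] with an arbitrary reference point. Its gradient in $\gamma$ is $\beta-b$, and every summand of $(\gamma-\beta)^T(\beta-b)$ is nonnegative.

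**Lemma 1.** *For all $b\in\Omega$, $a\in\mathcal A(b)$ and $t\ge0$,*
$$|\beta(t)-b|^2\le2V(\gamma(t);b)\le A(t;b)-2\int_0^te^{t'-t}a^T(\beta(t')-b)\,dt'.\tag{4}$$
*The integral equals $a^T(\bar\beta(t)-b)-e^{-t}a^T(\gamma_0-b)$.*

**Proof.** Monotonicity gives $(\beta-b)^TF(\beta)\ge(\beta-b)^Ta$. Since $d_i\ge1$,
$$\dot V\le-a^T(\beta-b)-(\gamma-\beta)^T(\beta-b)=-a^T(\beta-b)-V+\tfrac12|\beta-b|^2.$$
Integrate, using $2V(\gamma_0;b)\le|\gamma_0-b|^2$. □

Define $r(t)=\min_{b\in\mathcal K}\sqrt{A(t;b)}$. Taking $a=0$ in (4) and using (3), we find that
$$r\text{ is nonincreasing},\qquad r(0)=\operatorname{dist}(\gamma_0,\mathcal K),\qquad \operatorname{dist}(\beta(t),\mathcal K)\le r(t).\tag{5}$$

**Lemma 2.** *Let $\psi$ solve the projected flow on $[s,\infty)$, where $s\ge0$, with $|\dot\psi|\le v$. For all $t\ge s$,*
$$\sqrt{A(t;\psi(t))}\le\sqrt{A(s;\psi(s))}+2v,\qquad |\beta(t)-\psi(t)|\le\sqrt{A(s;\psi(s))}+3v.$$

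**Proof.** Let $\Phi(t)=A(t;\psi(t))$ and $a=-\dot\psi(t)$. By (3), and then (4) with $b=\psi(t)$,
$$\dot\Phi=|\beta-\psi|^2-\Phi+2a^T(\bar\beta-\psi)\le2e^{-t}a^T(\gamma_0-\psi)\le2ve^{-t/2}\sqrt\Phi.$$
Integration gives the first bound. By (4) and the Cauchy–Schwarz inequality, $|\beta-\psi|^2\le\Phi+2v\sqrt\Phi\le(\sqrt\Phi+v)^2$, which gives the second. □

Thus the tracking error does not accumulate with time. The next two lemmas supply a slowly moving $\psi$ to track.

**Lemma 3.** *Let $s\ge2$, $b=(I+\mathcal A)^{-1}\bar\beta(s)$ and $a=\bar\beta(s)-b\in\mathcal A(b)$. Then $|a|\le2\sigma(s)$, $A(s;b)\le5\sigma(s)^2$ and $\operatorname{dist}(b,\mathcal K)\le r(s)$.*

**Proof.** By (3) and (4),
$$0\le\sigma^2-|a|^2+2e^{-s}a^T(\gamma_0-\bar\beta+a).$$
The last term is at most $e^{-s}|\gamma_0-\bar\beta|^2+3e^{-s}|a|^2\le\sigma^2+\frac12|a|^2$. Hence $|a|^2\le4\sigma^2$, and the second claim follows from (3). Finally, $\operatorname{dist}(b,\mathcal K)\le\operatorname{dist}(\bar\beta,\mathcal K)\le r(s)$. □

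**Lemma 4.** *For every $t\ge0$, $\int_{t+1}^\infty\sigma^2\le6r(t)^2$.*

**Proof.** Choose $\beta^*=(\alpha^*,\mu^*)\in\mathcal K$ attaining $r(t)$. Write $V=V(\gamma;\beta^*)$ and
$$z=\alpha-\alpha^*,\quad \nu=\mu-\mu^*,\quad G=Q+yy^T,\quad g=Q\alpha^*-\mathbf 1+y\mu^*.$$
Then $g^Tz\ge0$, $\dot\mu=y^Tz$ and $\dot V\le-g^Tz-z^TGz$. Hence $E=g^Tz+\frac12z^TGz$ satisfies
$$E\ge\tfrac12\dot\mu^2,\qquad \dot V\le-E,\qquad \dot V\le-\dot\mu^2.$$
Put $U=E+\nu\dot\mu+2V$. This is nonnegative because $2V\ge\nu^2$. Only unsaturated outputs move, so $\dot\alpha^T(g+Gz+y\nu)=-|\dot\alpha|^2$. Therefore
$$\dot U=-|\dot\alpha|^2+\dot\mu^2+2\dot V\le-|\dot\beta|^2.$$
It follows that
$$\int_{t+1}^\infty|\dot\beta|^2\le U(t+1)\le\int_t^{t+1}U\le V(t)-V(t+1)+\tfrac12\nu(t+1)^2+2V(t)\le3V(t)\le\tfrac32r(t)^2.$$

Now let $w=\beta-\bar\beta$. We have $\dot w=\dot\beta-w$ and $(\sigma^2)'=|w|^2-\sigma^2$, so
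$$(\sigma^2+|w|^2)'\le-\sigma^2+|\dot\beta|^2.$$
At time $t+1$,
$$\sigma^2+|w|^2=A(t+1;\beta)\le\big(\sqrt{A(t+1;\beta^*)}+|\beta-\beta^*|\big)^2\le4r(t)^2.$$
Integration completes the proof. □

**Theorem 1.** *Consider any problem (1), any diagonal $D,D'\succeq I$, and $R,\varepsilon>0$ with $T=T_D(R,\varepsilon)<\infty$.*

*(a) For every $\delta>0$,*
$$T_D(R,\varepsilon)\ge T_{D'}(R,\varepsilon+\delta)-2-(32R/\delta)^2.$$

*(b) Let $L=\ln(R/\varepsilon)\ge3$. There is an absolute constant $C$ such that, for every $M\ge\max(T,2)$,*
$$T_{D'}(R,2\varepsilon)\le CM\Big(1+\frac L{\ln M}\Big).\tag{6}$$
*In particular, $T_{D'}(R,2\varepsilon)\le2C\,(T+L)\,L/\ln L$.*

**Proof.** Take a solution of the $D'$ network with $r(0)\le R$, and fix $t_0\ge0$ and $S>0$. By Lemma 4 there is $s\in[t_0+2,t_0+2+S]$ with
$$\sigma:=\sigma(s)\le r(t_0)\sqrt{6/S}.$$
Take $b$ from Lemma 3, and let $\psi$ be the projected flow with $\psi(s)=b$. Its speed is at most $2\sigma$.

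Start the $D$ network from the state $b$. Since $\operatorname{dist}(b,\mathcal K)\le R$, its output after time $T$ is within $\varepsilon$ of $\mathcal K$. For this solution $A(0;b)=0$, so by Lemma 2 that output is also within $6\sigma$ of $\psi(s+T)$.

Applying Lemma 2 to the $D'$ solution now gives
$$r(s+T)\le\sqrt{A(s+T;\psi(s+T))}+\operatorname{dist}(\psi(s+T),\mathcal K)\le(\sqrt5+4)\sigma+6\sigma+\varepsilon.$$
Since $r$ is nonincreasing,
$$r(t_0+2+S+T)\le\varepsilon+32S^{-1/2}r(t_0).\tag{7}$$
Taking $t_0=0$ and $S=(32R/\delta)^2$ proves (a), by (5).

For (b) take $S=\max(M,2^{20})$, so that $32S^{-1/2}\le S^{-1/4}\le1/32$. Iterating (7) yields
$$r(3Sj)\le\tfrac{32}{31}\varepsilon+S^{-j/4}R.$$
This is at most $2\varepsilon$ for $j=\lceil4(L+1)/\ln S\rceil$, which proves (6). The last assertion is the case $M=T+L$. □

## 4. Extremal examples

Each round of (7) allows a small residue that takes a whole further round to remove. We now show that this can really happen, to either network.

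**Theorem 2.** *There are absolute constants $C$ and $M_0$ with the following property. Let $M\ge M_0$, and let $k$ be an integer with $2\le k\le M/\ln M$. Call either one of $I$, $D_c$ "fast" and the other "slow". Then there is an SVM with $10k+4$ samples and positive definite $Q$ such that*
$$T_{\rm fast}(\tfrac12,e^{-M})\le CM,\qquad T_{\rm slow}(\tfrac12,M^{-60k})\ge kM/4.$$

Throughout this section $M$ is sufficiently large, and implied constants are absolute. A *short time* means $\ell=\sqrt M$. In a short time, exponential decay reduces any fixed power of $M$ below any other.

### 4.1. Construction

We first describe a feedforward chain of $k$ stages. Each stage has five neurons, with states $X_\xi,X_s,X_1,X_2,X_3$. Their outputs $\xi,s,w_1,w_2,w_3$ are the positive parts of the states. With $v=1/M$, the intended equations are
$$\begin{aligned}
\dot X_\xi&=dX_\xi^-+1-\xi-s-v+u,&\qquad \dot X_1&=dX_1^-+q(s-\tfrac12-w_1),\\
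\dot X_s&=dX_s^-+1-\xi-s,& \dot X_2&=dX_2^-+q(\tfrac12-s-w_2),\\
&&\dot X_3&=dX_3^-+q(s+1-w_3).
\end{aligned}\tag{8}$$
In each equation $d$ is that neuron's own scaling factor. The first stage has input $u=0$. Each stage passes to the next the input
$$u_{\rm next}=\varsigma M^2\Delta,\qquad \Delta=w_1-w_2-w_3+\tfrac32.$$

**Example 1.** Take $q=M^6$ and $\varsigma=-1$. Here $D_c$ will be fast and $I$ slow.

**Example 2.** Take $q=1$ and $\varsigma=1$. Here $I$ will be fast and $D_c$ slow.

The pair $(\xi,s)$ is a timer, which drifts from $(1,0)$ to $(0,1)$ in time about $2M$. In the fast network $\Delta$ is negligible, so all timers run down together. In the slow network $\Delta$ emits a pulse when $s$ rises through $1/2$, and this pulse rewinds the next timer.

To obtain symmetric weights we use geometrically decreasing scales, a familiar device in simulations by Hopfield networks (see [9]). In stage $j$, give the timer neurons level $l=2j-1$ and the other three level $l=2j$. Write the whole chain as
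$$\dot X=DX^-+c-BX^++WX^+.$$
Here $B$ is block diagonal, with blocks $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $qI_3$. The matrix $W$ connects each level to the next, and its absolute row and column sums are at most $3M^6$. Set
$$\kappa=M^{-30},\qquad h=M^{30},\qquad f_i=\kappa^{l(i)}c_i,\qquad H_c=B+M^{-23}I-\kappa(W+W^T).$$
Then $H_c\succeq\frac12M^{-23}I$ and $|f|\le2\kappa$.

Add two more neurons, the *anchor* and the *damper*, and put $n=5k+2$. Define
$$H=\begin{pmatrix}H_c&(\mathbf 1-f)/h&0\\(\mathbf 1-f)^T/h&M^{25}/h^2&0\\0&0&1\end{pmatrix},\qquad Q=\frac12\begin{pmatrix}H+I&H-I\\H-I&H+I\end{pmatrix},\qquad y=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix}.$$
Since $(\mathbf 1-f)^TH_c^{-1}(\mathbf 1-f)=O(M^{24})$, the matrix $H$ is positive definite, and hence so is $Q$. Factoring $Q$ as a Gram matrix realizes it as a linear SVM with $2n$ samples. For $D_c$ we have
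$$d_i=d_{i+n}\ge2+|q_{ii}+1|+|q_{i,i+n}-1|\ge2+H_{ii}.\tag{9}$$

Call a solution *regular* on a time interval if the following hold there for its first $n$ neurons:

- the anchor's output is $h$;
- the rescaled chain states $X_i=x_i/\kappa^{l(i)}$ obey (8) with additive errors of size at most $M^{-20}$;
- in every stage $s\le4$ and $\xi\le160M^2$, and all $|X_i|\le M^7$.

**Lemma 5.** *The SVM has a single KKT point $\beta^*$. Let $D\in\{I,D_c\}$ and $|\gamma_0-\beta^*|\le\frac12$. Then $\mu$ and all $\alpha_i-\alpha_{i+n}$ are $O(e^{-t})$, and the first $n$ neurons obey, coordinatewise,*
$$\dot x=D(\alpha-x)+\mathbf 1-H\alpha+O(M^6e^{-t}).\tag{10}$$
*The solution is regular from a time $O(M)$ on.*

*Let $\gamma^\circ$ have two equal halves, $\mu=0$, anchor state $h$, damper state $1$, $X_\xi=1$ in the first stage, and all other chain states zero. Then $|\gamma^\circ-\beta^*|\le\frac12$, and its solution is regular from time $0$.*

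**Proof.** Let $\alpha_c$ minimize $\frac12\alpha^TH_c\alpha-f^T\alpha$ over $\alpha\ge0$. From $\alpha_c^TH_c\alpha_c=f^T\alpha_c$ we get $|\alpha_c|\le4M^{-7}$. The anchor's entry of $\mathbf 1-H\alpha$ is at least $1/2$ whenever the chain outputs are at most 1. Hence two copies of $(\alpha_c,h,1)$, together with $\mu=0$, form a KKT point. It is unique, because $Q\succ0$ and the unsaturated damper determines $\mu$.

By (5), $|\beta(t)-\beta^*|\le\frac12$ for all $t$. Thus the chain outputs stay below 1 and the dampers never saturate.

Write $\zeta_i=x_i-x_{i+n}$ and $\alpha_i-\alpha_{i+n}=\theta_i\zeta_i$, with $\theta_i\in[0,1]$ and $\theta_n=1$. For $\omega_i=\zeta_i+2\mu$, equations (2) give
$$\dot\omega_i=-\omega_i-(d_i-1)(1-\theta_i)(\omega_i-2\mu),\qquad \dot\mu=\sum_{i\le n}\theta_i(\omega_i-2\mu).$$
Let $Z=\max\{2|\omega_n|,\max_i|\omega_i|,2|\mu|\}$. A term of either of the first two kinds that attains the maximum has derivative at most $-Z$. If $2|\mu|=Z$, its derivative is at most $2(|\omega_n|-Z)\le-Z$. So $Z\le Z(0)e^{-t}\le4e^{-t}$.

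The error in (10) is $\frac12(H-I)z-(\mu+\mathbf 1^Tz)\mathbf 1$, where $z_i=\theta_i\zeta_i$. This proves (10). After time $O(\ln M)$, the anchor's state rises at speed at least $1/4$ whenever it is at most $h$. Its output therefore reaches $h$ within two more time units and stays there.

From then on, the chain part of $\mathbf 1-H\alpha$ is $f-H_c\alpha$. Since $\kappa^{-2k}\le e^{60M}$, for $t\ge62M$ the error in (8) is
$$-M^{-23}X^++\kappa^2W^TX^++O(e^{-M}).$$
Let $Y$ be the maximum of $s$, $w_i/4$ and $\xi/(40M^2)$ over all stages. The error is $O(M^{-21}(1+Y))$. If $Y\ge4$, then $|\Delta|\le8Y$, and (8) gives
$$\dot s\le-Y/2\ \text{ if }s=Y,\qquad \dot w_i\le-2Y\ \text{ if }w_i=4Y,\qquad \dot\xi\le-20M^2Y\ \text{ if }\xi=40M^2Y.$$
Hence $\dot Y\le-Y/2$ while $Y\ge4$. As $Y\le e^{60M}$ to begin with, $Y\le4$ from a time $O(M)$ on.

After that, negative states obey $\dot X_i\ge-X_i-O(M^6)$. By (10) they start no lower than $-e^{O(M)}$, so they exceed $-M^7$ after a further time $O(M)$.

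For $\gamma^\circ$ we have $Z\equiv0$, the anchor starts at $h$, $Y(0)\le4$ and $X(0)\ge0$. No waiting is needed. □

### 4.2. The fast network

In each stage put $p=1-\xi-s$. We use the following consequence of (8) twice:

(S) On a regular solution, suppose $s\ge\frac12+\frac v2$ from some time on. Then after a further short time, $X_1>0$, $X_2<0$ and $X_3>0$ permanently.

Indeed, $\dot X_1\ge-X_1+v/4$ whenever $X_1\le0$, and the other two cases are alike.

**Lemma 6.** *In both examples $T_{\rm fast}(\frac12,e^{-M})=O(M)$, and every $\xi$-coordinate of $\beta^*$ is zero.*

**Proof.** Wait until the solution is regular. We first show that all inputs $u$ are $O(M^{-2})$ after a short time.

In Example 1, let $\phi_i$ be $s-\frac12$, $\frac12-s$ and $s+1$ for $i=1,2,3$. These have derivatives $O(M^2)$. By (9), $d\ge q$ for the three neurons, so
$$\dot X_i\ge q(\phi_i-X_i)-M^{-20},\qquad \dot w_i\le q(\phi_i^+-w_i)+M^{-20}.$$
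After a short time, $w_i=\phi_i^++O(M^2/q)$. Therefore $\Delta=O(M^{-4})$.

In Example 2, $d=q=1$, so $\dot X_i=\phi_i-X_i+O(M^{-20})$. After a short time $X_3>0$, and $X_1$, $-X_2$ and $X_3-\frac32$ agree up to $O(M^{-20})$. Therefore $\Delta=O(M^{-20})$.

Now consider any timer, and set
$$U=\tfrac12\xi^2+\tfrac12(s-1)^2+X_s^-,\qquad E=\tfrac12p^2+\tfrac12v\xi+X_s^-.$$
Using $|s-1|\le\xi+|p|$, we obtain
$$\dot U=-p^2-v\xi-dX_s^-+O(M^{-2})(\xi+|p|)\le-E+O(M^{-4}).$$
Also $U\le\frac32\xi^2+p^2+X_s^-$ and $\xi\le1+|p|$. These imply
$$E\ge(U-3)/8,\qquad E\ge\tfrac14\min(U,v\sqrt U).$$
For the second inequality, note that either $p^2+X_s^-\ge U/2$ or $\xi^2\ge U/3$.

Thus $U$ falls to 4 in a short time. Next $\sqrt U$ decreases at speed at least $v/10$ until $U\le v^2$, which takes at most $20M$. After another short time, $U=O(M^{-4})$. Then $\dot X_\xi\le-v/2$ whenever $X_\xi\ge0$, so $\xi$ vanishes within one time unit and stays zero. By (S), every chain neuron has its final sign from a time $O(M)$ on.

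The unsaturated neurons are now the damper and those of types $s,w_1,w_3$. Their principal submatrix of $H$ is $\succeq\frac12I$. By (10), they converge exponentially at rate at least $1/2$, and the other outputs are constant. The limit is $\beta^*$ by [1, Theorem 1]. Since $t\ge62M$, the error in (10), the multiplier and the difference between the halves are all $O(e^{-2M})$. So $|\beta-\beta^*|\le e^{-M}$ after a further time $3M$. □

### 4.3. The slow network

Consider the solution of the slow network from $\gamma^\circ$. In each stage put $J=\xi-s$. Then
$$\frac{d}{dt}\min(J,1)\ge-2v\quad\text{whenever }J>0\text{ and }u\ge-v/2.\tag{11}$$
Indeed, up to $O(M^{-20})$, the derivative $\dot J$ equals $u-v$ if $X_s>0$, and $1-J+u-v$ otherwise.

Call a stage *ready at time $t$* if $J(t)\ge3/4$ and its input satisfies $|u|\le M^{-17}$ on $[t,\infty)$. The first stage is ready at time 0.

**Lemma 7.** *If stage $j<k$ is ready at time $t_j$, then stage $j+1$ is ready at some time $t_{j+1}\ge t_j+M/2$.*

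**Proof.** *(1) The timer produces a ramp.* By (11), $J\ge2/3$ on $[t_j,t_j+3\ell]$. For as long as $\xi>0$,
$$\dot p=v-p-\mathbb 1_{\{X_s>0\}}\,p+O(M^{-17}).$$
During this period we obtain three facts in turn.

- When $p\le v/2$ we have $\dot p\ge v/2-p-O(M^{-17})$. So $p\ge v/3$ from time $t_j+\ell$.
- Then $\dot X_s\ge X_s^-+v/4$. So $X_s>0$ from time $t_j+2\ell$.
- Hence $p$ and $\dot s$ both equal $v/2+O(M^{-17})$ from time $t_j+3\ell$.

At time $t_j+3\ell$ we have $s=(1-p-J)/2\le1/6$. Moreover, $\xi=1-p-s$ stays positive at least until $s=7/8$. So $s$ crosses $1/2$ more than $3M/5$ time units after $t_j+3\ell$. Shift the time origin to this crossing and put $\nu=v/2$. Then
$$s-\tfrac12=\nu t+O(M^{-16})\qquad(|t|\le3M/5).\tag{12}$$

At $t=3M/5$ we have $J=1-p-2s<-3/5$. Afterwards, whenever $J\in[-3/5,-1/2]$, its derivative is $-v$ or $-(1+J)$ up to $O(M^{-17})$, and so is negative. Hence $s\ge-J\ge3/5$ from then on. In particular,
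$$s\ge\tfrac12+\tfrac v2\quad\text{for all }t\ge2.\tag{13}$$

*(2) The ramp produces a pulse.* For the exact input $s-\frac12=\nu t$, the last three equations of (8) have an explicit solution on the window in (12). It has $w_2=\nu(t-1/q)^-$, $w_3=\frac32+\nu(t-1/q)$ and
$$X_1=\begin{cases}(q\nu/d)(t-1/d),&t\le1/d,\\ \nu(t-1/q)+\nu(1/q-1/d)e^{-q(t-1/d)},&t\ge1/d,\end{cases}$$
where $d$ is the scaling factor of $X_1$. This state is negative before time $1/d$ and positive after it. The corresponding value of $\Delta$ is $\Delta^\circ=X_1^+-\nu(t-1/q)^+$.

- In Example 1, $d=1$ and $q=M^6$. Then $\Delta^\circ\le0$ throughout, and $\Delta^\circ\le-\nu/4$ on $[\frac12,1]$.
- In Example 2, $q=1$ and $d\ge2$. Then $\Delta^\circ\ge0$ throughout, and $\Delta^\circ\ge\frac12\nu e^{-3/2}>\nu/10$ on $[1,\frac32]$.

The map $X\mapsto dX^--qX^+$ has slope at most $-1$. By (12), the true forcing differs from the exact one by $O(M^{-10})$. At $t=-3M/5$ the states differ by $O(M^7)$. Therefore $\Delta=\Delta^\circ+O(M^{-10})$ on $[-M/2,3M/5]$.

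On this interval $u_{\rm next}\ge-O(M^{-8})$. On a subinterval of $[0,2]$ of length $1/2$, we have $u_{\rm next}\ge M/21$.

*(3) The pulse rewinds the next timer.* In stage $j+1$, regularity gives $\dot X_\xi\ge-X_\xi+u-4$. So $X_\xi\ge-6$ when the pulse begins, and at its end
$$X_\xi\ge-6+(1-e^{-1/2})(M/21-4)\ge5.$$
At that moment $J\ge1$, because $s\le4$. By (11), $J\ge3/4$ still holds at time $2+2\ell$.

*(4) There is no further pulse.* By (13) and (S), from time $2+\ell$ stage $j$ has $X_1,X_3>0>X_2$. Then $\dot\Delta=-q\Delta+O(M^{-20})$. From time $2+2\ell$ on, therefore, $u_{\rm next}=O(M^{-18})$. So stage $j+1$ is ready at time $2+2\ell$. □

**Proof of Theorem 2.** The bound for the fast network is Lemma 6. By Lemma 7, the last stage of the slow network is ready at a time $t_k\ge(k-1)M/2\ge kM/4$. The unscaled output of its $\xi$-neuron is then at least $\frac34\kappa^{2k-1}>M^{-60k}$. The corresponding coordinate of $\beta^*$ is zero. □

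**Corollary 1.** *Let $M\ge M_0$, $120\ln M\le L\le M-1$, $R=\frac12$ and $\varepsilon=Re^{-L}$. For either choice of the fast network among $I$ and $D_c$, there is an SVM with positive definite $Q$ such that*
$$T_{\rm fast}(R,\varepsilon)=O(M),\qquad T_{\rm slow}(R,2\varepsilon)\ge\frac{ML}{480\ln M}.$$
*Thus (6) is sharp up to an absolute constant in this range. For $M=L+1$, the two times are $O(L)$ and $\Omega(L^2/\ln L)$.*

**Proof.** Take $k=\lfloor L/(60\ln M)\rfloor$ in Theorem 2. Then $e^{-M}\le\varepsilon$ and $M^{-60k}\ge2\varepsilon$. □

## 5. Concluding remarks

For factors $d_i\ge1$, the largest possible value of $T_{D'}(R,2\varepsilon)/(T_D(R,\varepsilon)+L)$ has order exactly $L/\ln L$. The circuit-motivated factors of [1] already attain this order, so no other choice can raise it. They can also lose by the same order, even when the KKT point is unique. Neither network therefore dominates the other. At fixed relative accuracy and fixed slack, changing the factors saves only a bounded number of time constants, however ill-conditioned the SVM is.

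These statements concern the worst initial state and the distance to the KKT set. The extremal data are finely tuned, and the constants have not been optimized. The experiments in [1] used random initial states and stopped when the velocity was small, and our results do not determine the average gain under that protocol.

## References

[1] Y. Yang, Q. He, X. Hu, A compact neural network for training support vector machines, Neurocomputing 86 (2012) 193–198.

[2] Y.S. Xia, J. Wang, A one-layer recurrent neural network for support vector machine learning, IEEE Trans. Syst. Man Cybern. B 34 (2004) 1261–1269.

[3] R. Perfetti, E. Ricci, Analog neural network for support vector machine learning, IEEE Trans. Neural Networks 17 (2006) 1085–1091.

[4] X. Gao, L. Liao, A new projection-based neural network for constrained variational inequalities, IEEE Trans. Neural Networks 20 (2009) 373–388.

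[5] A. Hauswirth, F. Dörfler, A.R. Teel, Anti-windup approximations of oblique projected dynamics for feedback-based optimization, arXiv:2003.00478, 2020.

[6] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, F. Bullo, Euclidean contractivity of neural networks with symmetric weights, arXiv:2302.13452, 2023.

[7] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.

[8] M.G. Crandall, T.M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, Amer. J. Math. 93 (1971) 265–298.

[9] J. Šíma, P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, Neural Comput. 15 (2003) 693–733.
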